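# Sparsity Thresholds for Recognizing Integral, TDI and Box-TDI 0–1 Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix positive integers $r$ and $c$, and let $A$ be a $0$–$1$ matrix with at most $r$ 1's in each row and at most $c$ 1's in each column. We determine the complexity of deciding whether a linear system with matrix $A$

(1) defines an integral polyhedron,

(2) is totally dual integral (TDI), or

(3) is box-totally dual integral (box-TDI).

For $Ax\ge \mathbf 1$, $x\ge \mathbf 0$, all three problems are co-*NP*-complete if $r\ge3$, $c\ge2$ and $r+c\ge6$, and are polynomially solvable otherwise. For $Ax\ge b$, $x\ge\mathbf 0$ and for $Ax\le b$, $x\ge\mathbf 0$, with $b$ integral, they are co-*NP*-complete if $r\ge2$, $c\ge2$ and $r+c\ge5$, and are polynomially solvable otherwise. In particular, they are hard for systems with two variables per inequality and right-hand sides 1 and 2, even on planar graphs of maximum degree three. When column sums are unrestricted, (1) and (2) are also co-*NP*-complete for $Ax\ge\mathbf 1$, $x\ge\mathbf 0$ with exactly three 1's in each row.

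**Key words:** integral polyhedron, total dual integrality, ideal matrix, planar graph, complexity dichotomy.

## 1 Introduction

The incidence matrix of a bipartite graph yields integral polyhedra for all integral right-hand sides, and a single odd cycle can destroy this property. For very sparse matrices one may therefore hope to decide integrality by a search for odd cycles. In this paper we find the exact row and column sums at which such recognition problems become hard.

All matrices considered have no zero row, and we read $Ax\le b$ as $(-A)x\ge -b$. A system $Ax\ge b$, $x\ge\mathbf 0$ is *TDI* if the dual of $\min\{w^Tx \mid Ax\ge b,\ x\ge \mathbf 0\}$ has an integral optimal solution whenever $w$ is integral and the optimum is finite. It is *box-TDI* if it stays TDI after any rational bounds $l\le x\le u$ are added, where entries of $u$ may be $+\infty$. A polyhedron is *integral* if every nonempty face contains an integral point. Box-TDI systems are TDI, and by a theorem of Edmonds and Giles [7], a TDI system with integral $b$ defines an integral polyhedron.

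By *the three problems* we mean deciding whether a given system defines an integral polyhedron, whether it is TDI, and whether it is box-TDI. For integral matrices they belong to co-*NP* (see Schrijver [18]). Papadimitriou and Yannakakis [16] proved that the first is co-*NP*-complete. Ding, Feng and Zang [6] proved that all three are co-*NP*-complete for $Ax\ge\mathbf 1$, $x\ge\mathbf 0$, where $A$ is a $0$–$1$ matrix with two 1's per column. This established the hardness conjectured in [8].

Their column sum cannot be lowered, but their theorem does not restrict the row sums, and their reduction produces rows with five or more 1's. With two 1's per row, on the other hand, one only has to test whether a graph is bipartite. Call a $0$–$1$ matrix *$(r,c)$-sparse* if its row sums are at most $r$ and its column sums are at most $c$.

**Problem 1.1** *For which $r$ and $c$ are the three problems hard on $(r,c)$-sparse matrices?*

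Our first two theorems answer this question for the all-one right-hand side and for arbitrary integral right-hand sides.

**Theorem 1.2** *Consider the systems $Ax\ge\mathbf 1$, $x\ge\mathbf 0$ in which $A$ is $(r,c)$-sparse. If $r\ge3$, $c\ge2$ and $r+c\ge6$, then the three problems are co-NP-complete. Otherwise they are solvable in polynomial time. They remain co-NP-complete when $A$ is the vertex-edge incidence matrix of a planar graph of maximum degree four.*

**Theorem 1.3** *Consider either the systems $Ax\ge b$, $x\ge\mathbf 0$ or the systems $Ax\le b$, $x\ge\mathbf 0$, in which $A$ is $(r,c)$-sparse and $b$ is integral. If $r\ge2$, $c\ge2$ and $r+c\ge5$, then the three problems are co-NP-complete. Otherwise they are solvable in polynomial time. They remain co-NP-complete in each of the following cases:*

*(i) $A$ is the edge-vertex incidence matrix of a planar graph of maximum degree three that can be made bipartite by deleting one edge, and $b$ has entries in $\{1,2\}$;*

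*(ii) $A$ is the vertex-edge incidence matrix of a planar graph of maximum degree three, and $b$ has entries in $\{1,2\}$ for $Ax\ge b$ and in $\{1,2,3\}$ for $Ax\le b$.*

The hard instances of Theorem 1.2 have rows of different sizes. If the column bound is dropped, the first two problems are hard for uniform hypergraphs as well.

**Theorem 1.4** *Fix $k\ge3$. For $0$–$1$ matrices $A$ with exactly $k$ 1's in each row, it is co-NP-complete to decide whether $Ax\ge\mathbf 1$, $x\ge\mathbf 0$ defines an integral polyhedron, and also to decide whether it is TDI.*

Let us compare these theorems with earlier work. The best bound on row sums that we know of is due to Pap [15], who proved that TDI recognition is hard for homogeneous $0$–$1$ systems with at most three 1's per row. Those systems define cones, which are always integral. Theorem 1.3 uses two 1's per row, bounds the column sums as well, and covers all three problems. Chervet et al. [2] proved hardness of recognizing box-TDI polyhedra, and Abdi et al. [1] proved an exponential lower bound for testing integrality of covering polyhedra given by an oracle.

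Theorem 1.3(i) also limits two positive results. For $Ax\le\mathbf 1$, $x\ge\mathbf 0$ with any $0$–$1$ matrix $A$, the first two problems are polynomially solvable by perfect graph theory [3, 4], as noted in [6]. Unless $P=NP$, this fails once the right-hand side may contain 2's. Moreover, the graphs in (i) have no two disjoint odd cycles, so all subdeterminants are at most 2 in absolute value. Integer programs over these systems can thus be solved in polynomial time [9], although their integrality is hard to recognize.

Our starting point is the method of [6], which forbids pairs of vertices on odd cycles and moves an optimal dual solution onto a totally unimodular submatrix. Forbidden pairs go back to Gabow, Maheshwari and Osterweil [10]. We express a forbidden pair by one inequality in two variables, which works for an incidence matrix and for its transpose alike. We then show that the pairs can be drawn without crossings. A related idea, that of leading a path which must avoid itself through the gadgets of a planar formula, was used in a geometric setting by Kostitsyna and Polishchuk [13].

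Section 2 translates the integrality properties of our systems into a condition on odd cycles. Section 3 shows that this condition is hard to test in the plane, treats the polynomial cases, and proves the three theorems. Section 4 gives consequences for min-max relations.

## 2 Equivalence

We shall use two elementary facts. First, an inequality that is a sum of other inequalities of a system, possibly including nonnegativity constraints, can be added or deleted without affecting any of the three properties. This is because its dual multiplier can be passed to the summands. Second, if a feasible system splits into blocks with disjoint sets of variables, then it has one of the three properties if and only if every block has that property.

The dual of $\min\{w^Tx\mid Ax\ge b,\ x\ge\mathbf 0,\ l\le x\le u\}$ is

$$\max\{b^Ty+l^T\alpha-u^T\beta \mid A^Ty+\alpha-\beta\le w,\ \ y,\alpha,\beta\ge\mathbf 0\},\tag{2.1}$$

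where $\beta_j$ is omitted if $u_j=+\infty$. The next lemma isolates an argument from [6].

**Lemma 2.1** *Suppose that whenever (2.1) has an optimal solution, it has one in which the rows $i$ of $A$ with $y_i>0$ form a totally unimodular matrix. Then $Ax\ge b$, $x\ge\mathbf 0$ is box-TDI.*

**Proof.** Let $w$ be integral, take such a solution, and fix its zero entries $y_i$ at zero. The restricted program has the same optimal value, a totally unimodular constraint matrix, and an integral right-hand side. So it has an integral optimal solution. ∎

Let $H$ be a simple triangle-free graph with all degrees two or three, and let $\Pi$ be a set of disjoint pairs of vertices of degree two. A vertex is *paired* if it lies in a member of $\Pi$, and *special* if it is paired or has degree three. We call $(H,\Pi)$ a *paired graph* if any two special vertices are at distance at least four in $H$. In a paired graph, every vertex has a nonspecial neighbor and every edge has a nonspecial end.

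A cycle of $H$ is *free* if it contains at most one vertex of each pair. We write $H+\Pi$ for the graph obtained from $H$ by joining each pair by an edge. For $i=1,2$, we write $H_i$ for the graph obtained by joining each pair by $i$ new paths of length two.

A paired graph gives rise to two matrices:

- $B_E$ is the edge-vertex incidence matrix of $H$;
- $B_V$ is the vertex-edge incidence matrix of $H$, extended for each paired vertex $f$ by a column whose only 1 is in row $f$.

In both matrices every paired vertex $f$ has a column of its own, which we also call $f$. No row has 1's in two such *paired columns*. Let $B$ be either matrix, and let $h$ be the vector with entry 2 in the paired columns and 1 elsewhere. Consider the systems

$$Bx\ge\mathbf 1,\qquad x_f+x_g\ge2\quad(\{f,g\}\in\Pi),\qquad x\ge\mathbf 0,\tag{S1}$$

$$Bx\le Bh-\mathbf 1,\qquad x_f+x_g\le2\quad(\{f,g\}\in\Pi),\qquad x\ge\mathbf 0.\tag{S2}$$

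Let $B'$ arise from $B$ by replacing each paired column $f$ with two copies $f^1,f^2$. Our third system is

$$B'x\ge\mathbf 1,\qquad x_{f^i}+x_{g^i}\ge1\quad(\{f,g\}\in\Pi,\ i=1,2),\qquad x\ge\mathbf 0.\tag{S3}$$

We call the rows of $B$ or $B'$ *base rows*, and the rows coming from $\Pi$ *pair rows*. The six systems have the following matrices.

| | $B=B_E$ | $B=B_V$ |
|---|---|---|
| (S1), (S2) | $(2,3)$-sparse: the edge-vertex incidence matrix of $H+\Pi$ | $(3,2)$-sparse: the vertex-edge incidence matrix of $H_1$ |
| (S3) | $(3,3)$-sparse | $(4,2)$-sparse: the vertex-edge incidence matrix of $H_2$ |

The right-hand sides of (S2) lie in $\{1,2\}$ for $B_E$ and in $\{1,2,3\}$ for $B_V$.

**Theorem 2.2** *Let $(H,\Pi)$ be a paired graph. If $H$ has no free odd cycle, then all six systems are box-TDI. If $H$ has a free odd cycle, then none of them defines an integral polyhedron.*

**Proof.** Suppose first that $H$ has no free odd cycle. Let $Ax\ge b$, $x\ge\mathbf 0$ be (S1) or (S3), and suppose that (2.1) has an optimal solution. Choose one that minimizes the sum of $y_i$ over the base rows.

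(1) Each pair has a vertex $f$ such that $y_i=0$ for all rows $i$ of $B$ with a 1 in column $f$.

Otherwise there are a pair $\{f,g\}$ and rows $i,j$ with $B_{if}=B_{jg}=1$ and $\varepsilon=\min\{y_i,y_j\}>0$. Note that $i\ne j$. Decrease $y_i$ and $y_j$ by $\varepsilon$, and increase by $\varepsilon$ the multiplier of each pair row of $\{f,g\}$. In (S1) there is one such row, with right-hand side 2. In (S3) there are two, each with right-hand side 1. So the objective value is unchanged, and no entry of $A^Ty$ increases. This contradicts our choice and proves (1).

Let $U$ consist of one vertex as in (1) from each pair. Let $A_U$ be obtained from $A$ by deleting the base rows that have a 1 in a column of $U$, or in a copy of such a column.

(2) $A_U$ is totally unimodular.

Every cycle of $H-U$ is free, so $H-U$ is bipartite. The remaining rows of $B$ form an incidence matrix of $H-U$ together with columns having at most one 1. They are therefore totally unimodular, and stay so when columns are duplicated. Each pair row has two 1's, one of them in a column belonging to $U$, and that column has no other 1 in $A_U$. So a pair row can be appended by first adding a row with a single 1 and then a column with a single 1. Both operations preserve total unimodularity, which gives (2).

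By (1), (2) and Lemma 2.1, systems (S1) and (S3) are box-TDI. To handle (S2), we observe that

(3) each inequality $x_j\le h_j$ is a sum of inequalities of (S2).

It suffices to find a row with a 1 in column $j$ and right-hand side $h_j$. If $j$ is paired, take its pair row. If $j$ is an unpaired vertex and $B=B_E$, take the edge from $j$ to a nonspecial neighbor. If $j$ is an edge and $B=B_V$, take a nonspecial end of $j$. Thus (3) holds.

The substitution $x\mapsto h-x$ turns (S1) together with $x\le h$ into (S2) together with $x\le h$. It maps boxes to boxes and preserves total dual integrality. Hence, by (3), system (S2) is box-TDI.

Now let $D$ be a free odd cycle. Define $x^*$ as follows.

- For $B_E$, put $x^*_v=1/2$ on the vertices of $D$ and $x^*_v=h_v$ elsewhere.
- For $B_V$, put $x^*_e=1/2$ on the edges of $D$. Put $x^*_j=0$ on all other edges meeting $D$ and on the columns of the paired vertices of $D$. Put $x^*_j=h_j$ elsewhere.

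(4) $x^*$ satisfies (S1), and $x^*\le h$.

Every pair has a vertex off $D$, whose column has value 2. So the pair rows are satisfied. The base rows are clearly satisfied for $B_E$, as are the rows of the vertices of $D$ for $B_V$. A vertex $v$ off $D$ has a neighbor of degree two, which must also be off $D$. The edge joining them has value 1, so row $v$ of $B_V$ is satisfied. This proves (4).

Let $F$ be the smallest face of the polyhedron of (S1) containing $x^*$. Add the base rows indexed by the edges of $D$ (for $B_E$) or by its vertices (for $B_V$). These rows are tight on $F$, and the variables that vanish at $x^*$ vanish on $F$. We obtain

$$2\sum_{j:\ x^*_j=1/2}x_j=|V(D)|\qquad\text{for all }x\in F.$$

Since $|V(D)|$ is odd, $F$ has no integral point. The same argument applies after adding $x\le h$, and hence to (S2). For (S3), split the value of each paired column equally between its two copies and add the same rows. ∎

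To pass to uniform hypergraphs, we complete short rows in all possible ways. The *system of* a family $\mathcal C$ of nonempty subsets of $V$ consists of $x\ge\mathbf 0$ and $\sum_{v\in C}x_v\ge1$ for $C\in\mathcal C$.

**Lemma 2.3** *Let $V_1,\dots,V_k$ partition $V$. Suppose that each member of $\mathcal C$ meets each $V_i$ at most once, and that each $V_i$ has an element $p_i$ lying in no member of $\mathcal C$. Let $\mathcal C^*$ consist of all sets that meet each $V_i$ exactly once and contain a member of $\mathcal C$.*

*(i) If the system of $\mathcal C$ is TDI, then so is that of $\mathcal C^*$.*

*(ii) If the system of $\mathcal C^*$ defines an integral polyhedron, then so does that of $\mathcal C$.*

**Proof.** (i) Let $w\ge\mathbf 0$ be integral, and let $\nu$ be the optimal dual value for $\mathcal C$, which is an integer. Put $t=\min\{\nu,w(V_1),\dots,w(V_k)\}$. Every member of $\mathcal C^*$ contains a member of $\mathcal C$ and meets every $V_i$. So the optimal dual value for $\mathcal C^*$ is at most $t$.

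By assumption there are $t$ members of $\mathcal C$, with repetitions allowed, that use each element $v$ at most $w_v$ times. If $t_i$ of them meet $V_i$, then the unused capacity in $V_i$ is $w(V_i)-t_i\ge t-t_i$. We can therefore give each of the other $t-t_i$ members an element of $V_i$ without exceeding any capacity. Doing so for every $i$ produces an integral dual solution of value $t$ for $\mathcal C^*$.

(ii) Every member of $\mathcal C$ extends to a member of $\mathcal C^*$ by adding some of the $p_i$. So the two polyhedra have the same face $x_{p_1}=\dots=x_{p_k}=0$. The polyhedron of $\mathcal C$ is the product of this face with a nonnegative orthant, and (ii) follows. ∎

## 3 Complexity

In view of Theorem 2.2, we study the following problem.

**Planar free odd cycle problem**

INSTANCE: A paired graph $(H,\Pi)$ such that $H+\Pi$ is planar and can be made bipartite by deleting one edge.

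QUESTION: Does $H$ have a free odd cycle?

**Theorem 3.1** *The planar free odd cycle problem is NP-complete.*

**Proof.** Membership in *NP* is clear. Lichtenstein [14] proved that satisfiability is *NP*-complete for CNF formulas with at most three literals per clause whose variable-clause incidence graph is planar. Let $\Phi$ be such a formula, and let $\Gamma$ be a plane drawing of its incidence graph. We may assume that every variable occurs. By repeating literals, and drawing parallel edges in $\Gamma$, we may also assume that every clause has exactly three literals.

We first draw a simple closed curve $L$. Make $\Gamma$ connected by temporary noncrossing edges, choose a spanning tree, and take the boundary of a thin neighborhood of this tree. Direct the curve so that the tree lies on its left. Near each vertex $v$, pull a small piece of the curve in to $v$, between two consecutive edges. Then erase the temporary edges. The resulting curve $L$ passes through each vertex once, with all edges at that vertex leaving to the left. Away from the vertices, it crosses each edge at most twice.

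To place a *switch* on a directed arc is to replace a short piece of the arc by two arcs with common ends, called the left and right *branches*. Successive switches on an arc are disjoint. A *link* is an additional arc joining interior points of two branches, and no two links share an end. We now modify the drawing inside small disjoint discs around the vertices and crossings.

(1) At a variable with $d$ occurrences, place $2d$ successive switches on $L$. For every two consecutive switches, link their left branches and link their right branches. Number the edges of $\Gamma$ at this variable in their order from the incoming to the outgoing part of $L$. Attach the $i$th edge to the left branch of switch $2i-1$ if its literal is negative, and to that of switch $2i$ if it is positive. The point of attachment comes after the link to the preceding switch and before the link to the next one, when these exist.

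(2) At a clause, place two successive switches $\sigma_1,\sigma_2$ on $L$, and two successive switches $\sigma_3,\sigma_4$ on the left branch of $\sigma_2$. Link the right branches of $\sigma_1$ and $\sigma_2$ on the right of $L$. Link the right branches of $\sigma_3$ and $\sigma_4$ inside the region bounded by $\sigma_2$. Attach the three edges of the clause, in order, to the left branches of $\sigma_1,\sigma_3,\sigma_4$.

(3) Where $L$ crosses an edge of $\Gamma$, place a switch on $L$ and cut the edge. Attach each of the two new ends to the branch on its own side.

All pieces of edges of $\Gamma$ are now regarded as links. The branches to which an edge is attached in (1) and (2) are its *variable port* and its *clause port*. The drawing has no crossings.

Let $H_0$ be the graph formed by $L$ and the switches, without the links. Its vertices are the ends of switches, which have degree three, and the ends of links, which have degree two. Fix an edge $e_0$ of $H_0$ outside all switches, and call a cycle through $e_0$ a *tour*. A tour goes once around $L$ and chooses one branch at each switch it reaches. It reaches all switches, except that it misses $\sigma_3$ and $\sigma_4$ of a clause if it takes the right branch of $\sigma_2$. A tour is *good* if it does not contain both ends of any link.

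(4) If there is a good tour, then $\Phi$ is satisfiable.

A good tour alternates between left and right at the switches of a variable. Set the variable true if the tour goes left at the odd-numbered switches, and false otherwise. Then the tour uses a variable port exactly when the corresponding literal is false.

The tour uses a port of every clause. Indeed, if it avoids the port of $\sigma_1$, then it goes right at $\sigma_1$ and hence left at $\sigma_2$. It cannot then go right at both $\sigma_3$ and $\sigma_4$.

Consider an edge of $\Gamma$ whose clause port is used, and follow it from the clause. At each switch from (3) in turn, the tour must avoid the branch that we meet first, and so it uses the other branch. Hence it avoids the variable port, and the literal is true. This proves (4).

(5) If $\Phi$ is satisfiable, then there is a good tour.

At each variable, alternate according to a satisfying assignment. In each clause select one edge with a true literal, and traverse the clause as follows.

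| Selected port | $\sigma_1$ | $\sigma_2$ | $\sigma_3$ | $\sigma_4$ |
|---|---|---|---|---|
| on $\sigma_1$ | left | right | not reached | not reached |
| on $\sigma_3$ | right | left | left | right |
| on $\sigma_4$ | right | left | right | left |

This uses only the selected port, and at most one end of each link inside the clause. Now every edge of $\Gamma$ has an unused port. At each switch on that edge, choose the branch that faces this port along the edge. The resulting tour is good, so (5) holds.

Finally, obtain $H$ from $H_0$ by replacing $e_0$ with a path of length seven and every other edge with a path of length six. Slide one end of each link to an adjacent vertex of $H$, which lies on the same branch. Let $\Pi$ consist of the pairs of ends of the links.

Special vertices are at distance at least $6-2=4$, so $(H,\Pi)$ is a paired graph, and $H+\Pi$ is planar. The odd cycles of $H$ are exactly the subdivided tours, and the free ones correspond to the good tours. If one edge of the path replacing $e_0$ is deleted, then $H$ has a bipartition with all vertices of $H_0$ on one side. Every pair has one vertex on each side, so $H+\Pi$ becomes bipartite too.

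The construction takes polynomial time, and $|V(H)|$ is linear in the number of clauses. The theorem follows from (4) and (5). ∎

We turn to the polynomial cases. Following [6], a graph $G$ without isolated vertices is *quasi-bipartite* if $G-V(D)$ has an isolated vertex for every odd cycle $D$. We need the following consequences of Theorems 2.1, 2.3 and 2.4 of that paper.

**Lemma 3.2** (Ding, Feng and Zang [6]) *Let $A$ be the vertex-edge incidence matrix of a loopless graph $G$ without isolated vertices.*

*(i) The system $Ax\ge\mathbf 1$, $x\ge\mathbf 0$ defines an integral polyhedron if and only if $G$ is quasi-bipartite. It is TDI, or equivalently box-TDI, if and only if in addition no component of $G$ has a spanning $K_4$.*

*(ii) Suppose $G\ne K_4$ is simple, connected and quasi-bipartite. Then each odd cycle contains a neighbor of a vertex of degree one, or contains two vertices that have two common neighbors of degree two.*

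**Lemma 3.3** *Quasi-bipartite graphs of maximum degree at most three can be recognized in polynomial time.*

**Proof.** We may assume that $G$ is simple, connected and different from $K_4$. Let $X$ be the set of neighbors of vertices of degree one. Let $Z$ be the set of vertices of degree two that have a *twin*, that is, another vertex with the same neighborhood. We claim that $G$ is quasi-bipartite if and only if $G-(X\cup Z)$ is bipartite.

Deleting an odd cycle that meets $X$ isolates a vertex of degree one. An odd cycle through $z\in Z$ contains both neighbors of $z$. It misses each twin of $z$, since otherwise it would have length four, and so its deletion isolates that twin. This proves sufficiency.

Conversely, let $G$ be quasi-bipartite and let $D$ be an odd cycle missing $X$. By Lemma 3.2(ii), some vertex of $D$ has two neighbors in $Z$. As this vertex has degree at most three, $D$ contains one of them. ∎

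**Proof of Theorem 1.2.** By Theorems 2.2 and 3.1, the three problems are co-*NP*-hard for both versions of (S3). One version is $(3,3)$-sparse. The matrix of the other is $(4,2)$-sparse and is the vertex-edge incidence matrix of the planar graph $H_2$. Together with membership in co-*NP*, this proves all the completeness statements. The remaining cases are $c=1$, $r\le2$, and $(r,c)=(3,2)$.

If $c=1$, then $A$ is totally unimodular and all three answers are yes.

If $r\le2$, delete one at a time the rows whose support contains that of another row. Each remaining row with a single 1 is then a block by itself, and the other rows form the edge-vertex incidence matrix of a graph. If this graph is bipartite, the matrix is totally unimodular. If it has an odd cycle, assign $1/2$ to all its vertices and 1 to the other variables. This point lies in the face on which the rows of the cycle are tight, and that face has no integral point. So all three answers are no.

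If $(r,c)=(3,2)$, discard the zero columns. For each column $e$ with a single 1, introduce a new variable $x_{e'}$ and the rows $x_{e'}\ge1$ and $x_e+x_{e'}\ge1$. By the two facts at the start of Section 2, this changes none of the answers. The new matrix is the vertex-edge incidence matrix of a graph of maximum degree at most three, so Lemmas 3.2(i) and 3.3 apply. ∎

**Proof of Theorem 1.3.** Apply Theorems 2.2 and 3.1 to (S1) and (S2). The choice $B=B_E$ gives (i), and the choice $B=B_V$ gives (ii). These settle $(r,c)=(2,3)$ and $(3,2)$, and hence all the hard cases. If $r=1$ or $c=1$, then $A$ is totally unimodular.

It remains to consider $r=c=2$. An infeasible system has all three properties vacuously, so we test feasibility and then treat each block separately. The bipartite graph of rows versus columns of a block is a path or a cycle. Hence the block is totally unimodular unless its matrix is the incidence matrix of an odd cycle. Assume that $A$ is such a matrix. Then $A$ is nonsingular, and deleting any row makes it totally unimodular. Put $x^*=A^{-1}b$.

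(1) If $x^*_j\le0$ for some $j$, then the system is box-TDI.

Alternating signs around the cycle give a $\pm1$ vector $d$, with entries of both signs, such that $A^Td$ is twice the $j$th unit vector. Then $b^Td=2x^*_j\le0$. Take an optimal solution of (2.1). Replace $y$ by $y-\varepsilon d$ in the case $Ax\ge b$, and by $y+\varepsilon d$ in the case $Ax\le b$, with $\varepsilon\ge0$ as large as nonnegativity allows. The new solution is feasible, is no worse, and has some $y_i=0$. So (1) follows from Lemma 2.1.

(2) If all entries of $x^*$ are positive, then the system is not TDI. It defines an integral polyhedron if and only if $x^*$ is integral.

Take $w=\mathbf 1$ in the case $Ax\ge b$, and $w=-\mathbf 1$ in the case $Ax\le b$. Then $x^*$ and $y=\frac12\mathbf 1$ are optimal. By complementary slackness every optimal $y$ satisfies $A^Ty=\mathbf 1$, so there is no other optimal dual solution. Furthermore, $x^*$ is a vertex, and at every other vertex the tight inequalities form a totally unimodular matrix. This proves (2), and with it the theorem. ∎

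**Proof of Theorem 1.4.** Let $(H,\Pi)$ be a paired graph, and let $\mathcal C$ be the family of row supports of (S3) for $B=B_E$. We color its elements with three colors so that no member contains a color twice.

For each pair $\{f,g\}$, give color 1 to $f^1,g^2$ and color 2 to $f^2,g^1$. Give color 3 to the vertices of degree three and to the neighbors of paired vertices. These vertices form a stable set, because $H$ is triangle-free and special vertices are at distance at least four. Every remaining vertex has exactly two neighbors, both unpaired, so the coloring can be completed greedily.

For $i=1,\dots,k$, let $V_i$ consist of a new element $p_i$ and all elements of color $i$. The family $\mathcal C^*$ of Lemma 2.3 has $O(|V(H)|^3)$ members, each of size $k$. By that lemma and Theorem 2.2, its system is TDI if $H$ has no free odd cycle, and defines a nonintegral polyhedron otherwise. Theorem 3.1 completes the proof. ∎

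## 4 Min-max relations

Let $G=(V,E)$ be a simple graph without isolated vertices, and let $w\in\mathbb Z_+^E$. A *$w$-stable set* is a vector $y\in\mathbb Z_+^V$ with $y_u+y_v\le w_{uv}$ for all $uv\in E$. In the terminology of [6],

- $G$ is *Kőnig* if, for every $w$, the least weight of an edge cover equals the largest value of $\mathbf 1^Ty$ over $w$-stable sets;
- $G$ is *Gupta* if, for every $w$, the least weighted degree equals the largest number of edge covers, with repetitions allowed, that use each edge $e$ at most $w_e$ times.

By Theorems 4.1 and 4.2 of [6], the Gupta graphs are the quasi-bipartite graphs, and the Kőnig graphs are those among them with no $K_4$ component.

**Theorem 4.1** *The following statements hold for the recognition of Kőnig graphs, and also for that of Gupta graphs.*

*(i) The problem is polynomially solvable for maximum degree at most three, and is co-NP-complete for planar graphs of maximum degree four.*

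*(ii) On a minor-closed class, it is polynomially solvable if the class omits some planar graph, and is co-NP-complete otherwise.*

*(iii) On planar graphs with $n$ vertices it can be solved in time $2^{O(\sqrt n)}$. Assuming the exponential time hypothesis, it cannot be solved in time $2^{o(\sqrt n)}$.*

**Proof.** Statement (i) follows from Theorem 1.2 and Lemma 3.2(i). For the algorithms in (ii) and (iii), observe that $G$ fails to be quasi-bipartite exactly when it has an edge set $F$ such that

- $|F|$ is odd;
- each vertex meets zero or two edges of $F$; and
- each vertex missed by $F$ has a neighbor missed by $F$.

An odd cycle whose deletion isolates no vertex is such a set. Conversely, such a set is a union of disjoint cycles, one of which is odd, and deleting that cycle isolates no vertex.

These conditions can be tested by dynamic programming on a tree decomposition. We record the parity of the number of chosen edges. For each vertex of the current bag we record its intended $F$-degree, its $F$-degree so far, and whether a neighbor of intended degree zero has been seen. For treewidth $t$ this takes time $2^{O(t)}n^{O(1)}$, including the computation of a decomposition of width $O(t)$ (see [5, Chapter 7]). Excluding a planar minor bounds the treewidth [17], and planar graphs have treewidth $O(\sqrt n)$. This gives both algorithms, and the hardness in (ii) follows from (i).

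Under the exponential time hypothesis, planar 3-satisfiability with $m$ clauses cannot be decided in time $2^{o(\sqrt m)}$ (see [5, Chapter 14]). The graph $H_2$ obtained from the proof of Theorem 3.1 has $O(m)$ vertices, which gives the lower bound in (iii). ∎

In the definition of a Kőnig graph, the vertex demands are fixed and the edge weights vary. Theorem 1.3 settles the complexity of the opposite question, and of its analogue for matchings. Write $\delta(v)$ for the set of edges at $v$.

**Theorem 4.2** *Both of the following problems are co-NP-complete for planar graphs of maximum degree three.*

*(i) Given $G$ and $w\in\{1,2\}^E$, decide whether for every $d\in\mathbb Z_+^V$,*
$$\max\{d^Ty\mid y\text{ is a }w\text{-stable set}\}=\min\{w^Tx\mid x\in\mathbb Z_+^E,\ x(\delta(v))\ge d_v\ (v\in V)\}.$$

*(ii) Given $G$ and $b\in\{1,2,3\}^V$, decide whether for every $d\in\mathbb Z_+^E$,*
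$$\max\{d^Tx\mid x\in\mathbb Z_+^E,\ x(\delta(v))\le b_v\ (v\in V)\}=\min\{b^Ty\mid y\in\mathbb Z_+^V,\ y_u+y_v\ge d_{uv}\ (uv\in E)\}.$$

**Proof.** Negative entries of an objective vector $d$ can be replaced by zeros without changing the dual program. So by LP duality and the Edmonds–Giles theorem, each equation holds for all $d$ exactly when the system on its left side is TDI. Now apply Theorem 1.3. ∎

There is also an algebraic consequence. All ordinary and symbolic powers of a square-free monomial ideal agree if and only if the system formed by the supports of its generators is TDI [11, 12]. For quadratic generators this means that the corresponding graph is bipartite [19]. Theorem 1.4 settles the complexity of the next case.

**Corollary 4.3** *Given an ideal $I$ by a list of square-free cubic monomial generators, it is co-NP-complete to decide whether $I^m=I^{(m)}$ for all $m\ge1$.*

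Some refinements are not settled here. Our $(3,3)$-sparse instances with the all-one right-hand side need not have planar row-column incidence graphs. Theorem 1.4 gives no bound on column sums and makes no claim about box-TDI systems.
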